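\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Counting Rank-Three Nonnegative Factorizations\\
After Preprocessing: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\labelitemi}{$\diamond$}
\maketitle

\begin{abstract}
A nonnegative matrix often has a continuum of exact nonnegative
factorizations. Gillis proposed a preprocessing of the data, and stated that
it leaves at most $m+n$ factorizations of an $m$-by-$n$ matrix of rank and
nonnegative rank three. We show by two small examples that this statement is
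false as it stands. Under the same hypotheses, we then prove the bound $m+n$
for the factorizations in which no basis vector has its support contained in
that of another. This gives the original bound whenever the number of
factorizations is finite, hence in every case in which that bound is true.
The proof is self-contained, and uses only elementary moves of a triangle and
one $3$-by-$3$ determinant.
\end{abstract}

\section{Introduction}

An exact nonnegative matrix factorization (NMF) of
$M \in \mathbb{R}^{m\times n}_+$ is a decomposition $M=UV$ with
$U \in \mathbb{R}^{m\times r}_+$ and $V \in \mathbb{R}^{r\times n}_+$. The
least possible $r$ is the nonnegative rank, $\rank_+(M)$. In applications the
columns of $U$ are read as features of the data, so one wants few
factorizations, up to permutation and scaling. This paper is about the main
guarantee of that kind for the preprocessing of Gillis~\cite{G12}, which
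concerns matrices with
\[
\rank(M)=\rank_+(M)=3 .
\]
We assume this throughout. We also delete the zero columns of $M$, which have
no effect on what follows.

\subsection{The Preprocessing and Its Geometric Interpretation}

Let $B$ be an optimal solution of
\begin{equation}\label{clls}
\min_{B\in\mathbb{R}^{n\times n}_+}\ \|M-MB\|_F^2
\quad\text{such that}\quad MB\le M,\quad B_{jj}=0\ \ \forall j .
\end{equation}
This problem splits into one problem per column, and $MB$ is unique by strict
convexity. The preprocessed matrix is $\mathcal{P}(M)=M-MB$. Its nonnegative
rank may exceed three, so one sets
\[
\mathcal{P}^{\alpha}(M)=M-\alpha MB,\qquad
\bar\alpha=\sup\{\alpha\in[0,1] \mid \rank_+(\mathcal{P}^{\alpha}(M))=3\}.
\]

Let $\theta(X)$ consist of the nonzero columns of $X$, scaled to sum to one,
and let $\Delta^m=\{x\in\mathbb{R}^m_+ \mid \sum_i x_i=1\}$. Define
\[
P=\Delta^m\cap\col(M),\qquad
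Q_\alpha=\conv(\theta(\mathcal{P}^{\alpha}(M))),\qquad Q=Q_{\bar\alpha}.
\]
The outer polygon $P$ has at most $m$ vertices, and the inner polygon $Q$ has
at most $n$ edges. Interiors and boundaries are taken in the plane of $P$. A
\emph{solution} is a triangle $T$ with $Q\subseteq T\subseteq P$. When $Q$ is
two-dimensional, these are the solutions with three vertices of the nested
polytopes problem NPP($\mathcal{P}^{\bar\alpha}(M)$) of~\cite{G12}. They
correspond, through $T=\conv(\theta(U))$, to the exact NMFs of
$\mathcal{P}^{\bar\alpha}(M)$ with $r=3$, up to permutation and scaling. We
speak of \emph{corners} and \emph{sides} for triangles, and of
\emph{vertices} and \emph{edges} for $P$ and $Q_\alpha$.

\subsection{Finiteness in the Rank-Three Case}

Theorem~9 of~\cite{G12} (we refer to the arXiv preprint) makes the following
assertion.
\begin{quote}
$(\ast)$ \ If $Q_1$ has at least four vertices, then there are at most $m+n$
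solutions.\footnote{The wording there is ``smaller than'', meant non-strictly:
the nested squares example of~\cite{G12} attains the bound, with $m=n=4$.}
\end{quote}
This cannot be proved as written, because there may be infinitely many
solutions. We show that the only obstruction is a corner sliding along an
edge of $P$ that carries a side of the triangle. Once such sides are
prolonged as far as possible, the bound holds with no further assumption.

The closest earlier work is the following.
\begin{itemize}
\item \textbf{Tangent maps}. The argument in~\cite{G12} iterates the map of
Aggarwal et al.~\cite{ABOS89} which sends a point of $\partial P$ along a
tangent to $Q$. It relies on the continuity and monotonicity of the iterate,
counts its break points, and computes its pieces in order to show that they
are constant or strictly convex.

\item \textbf{Critical triangles}. Mond, Smith and van Straten~\cite{MSS03}
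studied the space of nested triangles with ideas from Morse theory, and
bounded its number of components. Building on their Lemmas~3.10 and~4.3,
Kubjas, Robeva and Sturmfels \cite[Corollary~4.4]{KRS15} showed that, for a
\emph{positive} matrix on the boundary of the set of matrices of nonnegative
rank at most three, every nested triangle has a corner at a vertex of the
outer polygon or a side containing an edge of the inner one. Eggermont,
Horobe\c{t} and Kubjas \cite[Section~5]{EHK} note that the corners then lie
on the outer boundary, and list one candidate triangle per vertex and edge.
These results yield $(\ast)$ when $M$ is positive and $\bar\alpha<1$.

\item \textbf{Supports}. Incomparability of the supports of the columns of
$U$ is a known necessary condition for uniqueness of an NMF; see Laurberg et
al.~\cite{LC08} and \cite[Remark~2]{G12}.
\end{itemize}
The idea of charging each triangle to a vertex of $P$ or an edge of $Q$ thus
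comes from these works, and the second-order effect in our
Lemma~\ref{contact} is the one that appears as convexity in~\cite{G12}. What
we add is a direct proof, in which one determinant replaces the tangent map
and its analysis, and which remains valid when $Q$ touches $\partial P$. It
uses none of the results above.

\subsection{Outline of the Paper}

Section~\ref{nonfinite} gives the counterexamples and the definition they
suggest. Section~\ref{finite} contains the whole proof of the corrected
theorem (Theorem~\ref{main}), and determines when $(\ast)$ itself holds
(Corollary~\ref{all}).

\section{Non-Finiteness, Chords and Supports}\label{nonfinite}

The examples can be checked by hand as follows. Let $N=M-MB$ with $B$
feasible for~\eqref{clls}. The column $N_{:j}$ is optimal if some vector $y$
satisfies
\begin{equation}\label{cert}
y\le N_{:j},\qquad y^TM_{:j}=\|N_{:j}\|_2^2,\qquad
y^TM_{:k}\le 0\quad\forall k\ne j .
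\end{equation}
Indeed, any competing column $x\ge0$ has
$N_{:j}^Tx\ge y^Tx\ge y^TM_{:j}=\|N_{:j}\|_2^2$, so that
$\|x\|_2\ge\|N_{:j}\|_2$.

\begin{example}[$\bar\alpha=1$]\label{ex1}
Let
\[
M=\begin{pmatrix}2&2&1&1\\3&4&8&16\\1&1&8&15\end{pmatrix},
\quad\text{for which}\quad
\mathcal{P}(M)=\begin{pmatrix}1/2&0&1/2&0\\0&1&0&8\\1/4&0&1/2&7\end{pmatrix}.
\]
The columns on the right are $M_{:1}-\frac34M_{:2}$, $M_{:2}-M_{:1}$,
$M_{:3}-\frac12M_{:4}$ and $M_{:4}-M_{:3}$. They satisfy~\eqref{cert} with
$y^T$ equal to
\[
(\tfrac12,-\tfrac5{16},\tfrac14),\quad(-1,1,-1),\quad
(\tfrac12,-\tfrac12,\tfrac12),\quad(-120,8,7),
\]
respectively. Both matrices have three rows and rank three, hence nonnegative
rank three, and $\bar\alpha=1$. The polygon $Q_1$ has four vertices, two on
each of the edges $x_1=0$ and $x_2=0$ of $P=\Delta^3$. However, for every
$s\in[0,\frac12]$, the cone generated by $(1,0,s)$, $(0,1,0)$ and $(0,0,1)$
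contains the columns of $\mathcal{P}(M)$. There are therefore infinitely many
solutions.
\end{example}

\begin{example}[$\bar\alpha<1$]\label{ex2}
Let
\[
M=\begin{pmatrix}0&1&2&5\\1&2&1&6\\1&0&0&5\\0&3&3&6\end{pmatrix},
\quad\text{for which}\quad
\mathcal{P}(M)=\begin{pmatrix}0&0&3/2&1\\1&3/2&0&0\\1&0&0&1\\0&3/2&3/2&0
\end{pmatrix}.
\]
The zeros of $M$ force the first three columns to be $M_{:1}$,
$M_{:2}-\frac12M_{:3}$ and $M_{:3}-\frac12M_{:2}$. The last is
$M_{:4}-4M_{:1}-2M_{:3}$, with $y^T=(1,-1,1,-\frac13)$. In the coordinates
$(\xi,\eta)=(2x_1,2x_3)$, both $P$ and $Q_1$ are the unit square. A triangle
between $Q_\alpha$ and $P$ must have the corner $(0,1)$ and a side in the
edge $\eta=0$, so it lies in the half-plane $\xi+\eta\le1$. The last column
of $\mathcal{P}^\alpha(M)$ gives the point
$\xi=\eta=(5-4\alpha)/(11-10\alpha)$, which is outside this half-plane for
$\alpha>\frac12$. On the other hand,
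\[
Q_{1/2}=\conv\{(0,1),(\tfrac29,0),(\tfrac79,0),(\tfrac12,\tfrac12)\}
\subseteq\conv\{(0,1),(s,0),(1,0)\}
\]
for every $s\in[0,\frac29]$. Hence $\bar\alpha=\frac12$, and there are again
infinitely many solutions.
\end{example}

The examples contradict two different steps of the argument in~\cite{G12}:
the claim that the solution is unique when $P$ is a triangle, and the
continuous dependence of the iterated tangent map on $Q$. In both examples,
the triangles with $s>0$ have a side that can be prolonged within $P$.

\begin{definition}
A \emph{chord} is a segment equal to the intersection of $P$ with a line. A
solution is \emph{reduced} if its three sides are chords.
\end{definition}

A segment $ab\subseteq P$ can be prolonged beyond $a$ if and only if
$a+\epsilon(a-b)\ge0$ for some $\epsilon>0$, that is,
$\supp(b)\subseteq\supp(a)$. Hence $\conv(\theta(U))$ is reduced exactly when
no column of $U$ has its support contained in that of another.

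\section{Finiteness Through Preprocessing}\label{finite}

In this section we assume only that $Q_1$ has at least three vertices.

\subsection{General Properties}

\begin{lemma}\label{basic}
We have $Q_0\subseteq Q_\alpha$ for $0\le\alpha<1$, and the vertices of $Q_1$
lie on $\partial P$.
\end{lemma}
\begin{proof}
The vector $w>0$ of column sums of $M$ satisfies $w^TB\le w^T$, so $B$ has
spectral radius at most one. Thus
$M=\mathcal{P}^\alpha(M)\sum_{k\ge0}(\alpha B)^k$, which gives the inclusion.
If a column of $\mathcal{P}(M)$ gave an interior point of $P$, subtracting a
small multiple of another column of $M$ would keep it nonnegative and
decrease its norm.
\end{proof}

In particular, $Q$ is two-dimensional. The next lemma is the only place where
the maximality of $\bar\alpha$ is used.

\begin{lemma}\label{boundary}
Every corner of every solution lies on $\partial P$.
\end{lemma}
\begin{proof}
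Suppose that $T=abc$ is a solution with $c$ interior to $P$. Enlarge $T$ by
prolonging $ab$ to a chord and then moving $c$ slightly away from the
midpoint of $ab$. Now
\[
T\cap\partial P\subseteq ab \qquad\text{and}\qquad
Q\cap\partial T\subseteq ab .
\]
If $\bar\alpha=1$, Lemma~\ref{basic} gives $Q\subseteq ab$, which is
impossible. So let $\bar\alpha<1$. For $\alpha<1$ we have
$\mathcal{P}^\alpha(M)\ge(1-\alpha)M$, and the points
$q_j(\alpha)=\theta(\mathcal{P}^\alpha(M)_{:j})$ are defined and continuous
in $\alpha$. Write $q_j=q_j(\bar\alpha)$, and call $q_j$ \emph{fixed} if
$q_j(\alpha)$ is constant on $[0,1)$. It suffices to find a solution that is
a neighborhood, relative to $P$, of each $q_j$ that is not fixed: it will
contain $Q_\alpha$ for some $\alpha\in(\bar\alpha,1)$, contrary to the
definition of $\bar\alpha$.

If $q_j=a$, then $q_j$ is fixed. Indeed, $M_{:j}$ is then supported in
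$\supp(a)$, and so is each $M_{:k}$ with $B_{kj}>0$, as $MB\le M$. Neither
$b$ nor $c$ is supported in $\supp(a)$, because $ab$ is a chord and $c$ is
interior. Since $Q_0\subseteq T$, all these columns are multiples of $a$. The
same holds at $b$, so only the points $q_j$ strictly between $a$ and $b$ need
attention.
\begin{itemize}
\item If $ab$ is an edge of $P$, then $T$ is a relative neighborhood of them.
\item If $a,b\in Q$, then $a$ and $b$ are among the $q_k$ and, being fixed,
are multiples of columns of $M$. For $q_j$ strictly between them,
$M_{:j}=\mathcal{P}^{\bar\alpha}(M)_{:j}+\bar\alpha MB_{:j}$ is therefore a
nonnegative combination of the other columns of $M$. By optimality
$\mathcal{P}(M)_{:j}=0$, so $q_j$ is fixed.
\item Otherwise, $P$ has points on both sides of the line $ab$ and, say,
$a\notin Q$. Move $a$ slightly within $P$, to the side of this line opposite
to $c$. The side $ac$ still misses $Q$, and $ab$ turns outwards about $b$.
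Every $q_j\ne b$ is interior to the new triangle.\qedhere
\end{itemize}
\end{proof}

\subsection{Counting the Reduced Solutions}

\begin{lemma}\label{corner}
Two reduced solutions with a common corner are equal.
\end{lemma}
\begin{proof}
Let $T=abc$ and $T'=ab'c'$ be distinct and reduced. Their open angles at $a$
differ, since the sides are chords, and overlap, since both contain the
interior of $Q$. After renaming, the ray $ab'$ thus lies in the open angle of
$T$, and meets $bc$ at a point $x\neq b,c$. One of the triangles $abx$ and
$axc$ contains $Q$, so $x\in\partial P$ by Lemma~\ref{boundary}. Hence the
chord $bc$ is an edge of $P$, and $b'=x$.

As $b'$ is not a vertex of $P$, the side $b'c'$ is not an edge. By the same
argument with $T$ and $T'$ exchanged, neither of the rays $ab$ and $ac$ lies
in the open angle of $T'$. That angle is therefore contained in the angle of
$T$, and $c'$ also lies on the edge $bc$. But then $b'c'$ is a proper part of
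$bc$, and is not a chord.
\end{proof}

\begin{lemma}\label{contact}
Every reduced solution has a corner at a vertex of $P$ or a side containing
an edge of $Q$.
\end{lemma}
\begin{proof}
Suppose that the reduced solution $T=u_1u_2u_3$ has neither; indices are
taken modulo three. No side is an edge of $P$, so the open sides are interior
to $P$. Each side meets $Q$ in at most one point. If a side met $Q$ only at
one end, or not at all, we could slide its other end slightly towards the
third corner, contradicting Lemma~\ref{boundary}. Hence the side $u_iu_{i+1}$
meets $Q$ in a single vertex
\[
z_i=\lambda_iu_i+\mu_iu_{i+1},\qquad\lambda_i,\mu_i>0 .
\]

By Lemma~\ref{boundary}, $u_i$ lies inside an edge of $P$. A coordinate
defining this edge is positive at the other two corners, so it vanishes on a
vector
\[
d_i=p_iu_{i+1}-r_iu_{i+2},\qquad p_i,r_i>0,
\]
which we may rescale by any positive factor. For small $t$ of either sign,
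the points $\theta(u_i+td_i)$ stay on these edges and span a triangle
$T_t\subseteq P$. A point $z\in P$ is interior to $T_t$ when the three
determinants $\det(u_i+td_i,\,u_{i+1}+td_{i+1},\,z)$ are positive, where
$\det(u_1,u_2,u_3)=1$. For the vertices $z$ of $Q$, all these determinants
are positive at $t=0$ except the $i$th one at $z_i$, which equals
\[
\begin{vmatrix}
1&-tr_{i+1}&\lambda_i\\ tp_i&1&\mu_i\\ -tr_i&tp_{i+1}&0
\end{vmatrix}
=t\,(\lambda_ir_i-\mu_ip_{i+1})
+t^2\,(\lambda_ip_ip_{i+1}+\mu_ir_ir_{i+1}).
\]
Rescale $d_2$ and then $d_3$ so that the linear term vanishes for $i=1,2$,
and choose the sign of $t\ne0$ so that it is nonnegative for $i=3$. The
quadratic terms are positive, so $Q$ is interior to $T_t$ for small $|t|$.
Shrinking $T_t$ slightly now contradicts Lemma~\ref{boundary}.
\end{proof}

\begin{theorem}\label{main}
Let $M\in\mathbb{R}^{m\times n}_+$ have rank and nonnegative rank three, and
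let $\conv(\theta(\mathcal{P}(M)))$ have at least three vertices. Then at
most $m+n$ triangles are reduced solutions of
NPP($\mathcal{P}^{\bar\alpha}(M)$).
\end{theorem}
\begin{proof}
Mark the vertices of $P$ and, for each edge of $Q$, one end of the chord
containing it. At most $m+n$ points are marked. Every reduced solution has a
marked corner by Lemma~\ref{contact}, and no two share one by
Lemma~\ref{corner}.
\end{proof}

\subsection{Counting All Solutions}

\begin{corollary}\label{all}
Under the hypotheses of Theorem~\ref{main}, every solution can be made
reduced by prolonging sides along edges of $P$. Either all solutions are
reduced and there are at most $m+n$ of them, or there are infinitely many.
The first alternative holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\bar\alpha<1$ and $M$ is positive;
\item[(ii)] $\bar\alpha=1$ and $Q_1$ has at least five vertices.
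\end{enumerate}
\end{corollary}
\begin{proof}
If all solutions are reduced, apply Theorem~\ref{main}. Otherwise, let $abc$
be a solution whose side $ab$ can be prolonged beyond $a$. Every prolongation
gives a solution, so there are infinitely many; let $a'bc$ be the largest.
Since $a\in\partial P$ lies strictly inside $a'b$, this side lies in an edge
of $P$. Thus $a'$ is a vertex of $P$ while $a$ is not, and at most three such
steps lead to a reduced solution.

It remains to rule out this situation in cases (i) and (ii). The side $a'c$
meets $Q$ at most in $c$. In case (i), $Q$ is interior to $P$, whereas $c$
and $a'b$ lie on $\partial P$. So $Q$ misses both sides at $a'$, and $a'$ can
be moved into the interior, contradicting Lemma~\ref{boundary}. In case (ii),
the vertices of $Q$ lie on $\partial P$, hence on the boundary of $a'bc$,
hence on $a'b$ or $bc$. There are then at most four of them.
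\end{proof}

Example~\ref{ex2} shows that positivity cannot be dropped from (i), and
Example~\ref{ex1} that five cannot be replaced by four in (ii).

\section{Conclusion and Further Research}

In rank three, the preprocessing forces the corners of every solution onto
the outer boundary, and this property alone limits the number of reduced
solutions to $m+n$. The bound in $(\ast)$ is valid precisely when all
solutions are reduced. In particular, $(\ast)$ is true for positive matrices
once four vertices are replaced by five.

Conjecture~1 of~\cite{G12} asserts finiteness for every rank, so our examples
refute it as stated. It is natural to ask instead whether, in higher rank,
only finitely many factorizations of $\mathcal{P}^{\bar\alpha}(M)$ have basis
vectors with pairwise incomparable supports. Our arguments are planar and do
not answer this question.

\end{document}
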